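# Rewriting Ontology-Mediated Graph Queries with the Least Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unions of conjunctive nested two-way regular path queries (UCN2RPQs) are a natural target for compiling ontologies into graph queries. Existing rewriting methods rely on syntactic conditions on the ontology. They do not say whether an input outside these conditions has a rewriting, or how much nesting a rewriting needs.

We give an algorithm that decides whether a UCN2RPQ has a UCN2RPQ rewriting under an $\mathcal{ALCHI}$ ontology and, if so, returns one of least nesting depth. It applies to every query if the ontology is Horn, and to every ontology if the query is *anchored*, a condition weaker than being join-on-free. Data tests are supported and treated as uninterpreted labels. We prove no elementary bound on the running time.

## 1 Introduction

An ontology lets a query retrieve answers that the data implies but does not store. A *rewriting* compiles the ontology into the query, so that an ordinary database engine finds these answers. For graph databases, the rewriting should belong to the navigational fragment of a language such as GQL.

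Löhnert, Augsten, Okulmus and Ortiz [17] showed that every join-on-free CN2RPQ can be rewritten into a CN2RPQ under every ontology in $\textit{DL-Lite}_{PG}$, a version of DL-Lite with data tests. With more expressive ontologies a rewriting may fail to exist, so the best one can ask for is an algorithm that finds a rewriting whenever there is one. One can also ask that it use no unnecessary nesting, since each level is a further subquery to be evaluated along a path. We meet both requirements for two classes of inputs, each of which strictly contains the class treated in [17].

Our contributions are the following.

1. For an $\mathcal{ALCHI}$ TBox $\mathcal T$ and a UCN2RPQ $q$, we decide whether a UCN2RPQ rewriting exists and compute one of least nesting depth, provided that **$\mathcal T$ is Horn or $q$ is anchored** (Theorem 4). Depth zero gives an exact test for rewritability into unions of C2RPQs.
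2. For Horn TBoxes without $\bot$, we show that rewritings of the concept names yield rewritings of all UCN2RPQs, with an additive increase in depth that depends only on the TBox (Theorem 2). For $\textit{DL-Lite}_{PG}$ the increase is one, which is optimal at every depth (Theorem 3). Theorem 2 also recovers the rewritability result of [17].
3. The decision procedure works for every query that is closed under homomorphisms, is defined in monadic second-order logic (MSO), and comes with a bound on the treewidth needed to witness its answers (Theorem 1).

Non-existence and optimality always refer to UCN2RPQs that treat data tests as uninterpreted labels.

Section 2 fixes the setting, and Section 3 develops the decision procedure. Sections 4 and 5 supply its input for Horn TBoxes and for anchored queries. Section 6 assembles the algorithm, and Section 7 concludes.

*Related Work.* Bienvenu et al. [5] determined the complexity of answering CN2RPQs under description logics. Löhnert et al. [17] observe that those methods extend their rewriting to all CN2RPQs under DL-Lite, so the mere existence of these rewritings is not new. Sufficient conditions for rewriting beyond DL-Lite appear in [13, 16].

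The closest results concern atomic queries. Arpasi, Bednarczyk and Ortiz [1] rewrite them into N2RPQs under stratified $\mathcal{ELI}^\bot$ ontologies. Carral, Gruson and Manière [9] give a sufficient condition for rewriting them into unions of C2RPQs under Horn-$\mathcal{ALCHI}$. Our test is exact and covers all UCN2RPQs under these logics. Exact tests are known for other targets, such as linear Datalog under $\mathcal{EL}$ [18], and first-order logic and Datalog for atomic queries under expressive logics [6]. Carvalho, Dalmau and Krokhin [10] study a related hierarchy of tree obstructions for constraint satisfaction.

We borrow several techniques. The queries of Section 3.1 are maximal under-approximations in the spirit of [15]. Reducing a definability question to boundedness of a cost function follows [2, 7], and our cutting of tree decompositions is that of protrusion decompositions [8]. Section 5 combines the encoding of automata by axioms from [5] with the templates of [6].

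## 2 Ontology-Mediated Queries over Property Graphs

**Data model.** A *signature* $\Sigma$ is a finite set of concept names and role names. A *role* is a role name or its inverse. A *step* is a non-empty finite set $\rho$ of roles, interpreted as their intersection. A *$\Sigma$-graph* $\mathcal A$ is a finite non-empty structure over $\Sigma$; loops and isolated nodes are allowed. We write $\mathrm{st}_{\mathcal A}(a,b)$ for the set of roles that hold from $a$ to $b$. A *pointed graph* $(\mathcal A,\vec a)$ also has a tuple of nodes, which homomorphisms must preserve.

A property graph becomes a graph in this sense once we record the outcomes of the finitely many data tests in use. Node tests become concept names and edge tests become role names. As in [17], tests occur in axioms only on the left. A countermodel can therefore be shrunk to satisfy just the tests recorded in the data, so the translation preserves certain answers. We do not exploit dependencies between tests, such as the fact that $p\ge5$ implies $p\ge3$.

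**Ontology language.**

**Definition 1.** A *TBox* is a finite set of axioms of the forms
$$A_1\sqcap\dots\sqcap A_m\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad \exists\rho.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad \rho\sqsubseteq r,\qquad \rho\sqsubseteq\bot .$$
Here $A,B,A_i,B_j$ are concept names or $\top$, $r$ is a role, and $\rho$ is a step. The empty conjunction is $\top$ and the empty disjunction is $\bot$. The TBox is *Horn* if $l\le1$ in every axiom.

The usual normalisation, with fresh names kept outside $\Sigma$, brings $\mathcal{ALCHI}$ into this form and Horn-$\mathcal{ALCHI}$ into the Horn form. A $\textit{DL-Lite}_{PG}$ TBox becomes a Horn TBox in which all axioms $\exists\rho.A\sqsubseteq B$ have $A=\top$. We write $\mathrm{cl}(\rho)$ for the closure of $\rho$ under the axioms $\rho'\sqsubseteq r$ and their inverses.

**Query language.** A *letter* is a step or a concept test $A?$. A *nested word* is a finite sequence of items, each of which is a letter or has the form $\langle w\rangle$ for a nested word $w$. Its *depth* is the maximal nesting of brackets.

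Each nested word $w$ describes a tree $C_w$ with a *start* and an *end*:

- $C_\varepsilon$ is one node, and $C_{A?}$ is one node labelled $A$.
- $C_\rho$ has two nodes, with the roles of $\rho$ from start to end.
- $C_{ww'}$ identifies the end of $C_w$ with the start of $C_{w'}$.
- $C_{\langle w\rangle}$ is $C_w$ with its start serving as both start and end.

We write $(a,b)\in w^{\mathcal I}$ if some homomorphism $C_w\to\mathcal I$ sends the start to $a$ and the end to $b$. To *reverse* $w$, reverse the order of its items and invert its top-level steps. This swaps start and end and preserves the depth.

**Definition 2.** An *N2RPE* $\alpha$ of depth at most $d$ is an NFA whose symbols are letters or expressions $\langle\beta\rangle$, with $\beta$ an N2RPE of depth less than $d$. Its *language* is obtained from the accepted sequences by replacing each occurrence of $\langle\beta\rangle$ with some $\langle w\rangle$, where $w$ is in the language of $\beta$. The relation $\alpha^{\mathcal I}$ is the union of the $w^{\mathcal I}$ over this language.

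A *CN2RPQ* is a conjunction of atoms $\alpha(y,y')$ over a non-empty set of variables. Some are *answer variables* $x_1,\dots,x_n$, and the rest are existentially quantified. A *UCN2RPQ* is a finite union of CN2RPQs with the same answer variables. Its depth is the largest depth of its N2RPEs.

The language $\{\varepsilon\}$ expresses equality. A *test atom* is an atom $\alpha(y,y)$ in which $\alpha$ has no top-level step. A query is *anchored* if each atom is a test atom or mentions an answer variable. A CN2RPQ is *join-on-free* if each atom mentions an answer variable and no other variable occurs in two atoms. The connected join-on-free queries of [17] have this form.

**Definition 3.** A tuple $\vec a$ is a *certain answer* to $q$ over $(\mathcal T,\mathcal A)$ if $h(\vec a)$ is an answer to $q$ in $\mathcal I$, for every model $\mathcal I$ of $\mathcal T$ and every homomorphism $h:\mathcal A\to\mathcal I$. Let $U(\mathcal T,q)$ be the class of pointed $\Sigma$-graphs whose tuple is a certain answer. A *rewriting* of $q$ under $\mathcal T$ is a UCN2RPQ over $\Sigma$ that defines $U(\mathcal T,q)$.

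Requiring $h$ to be injective makes no difference, because elements of a model can be duplicated. Clearly $U(\mathcal T,q)$ is closed under homomorphisms. The data signature $\Sigma$ is part of the input, and may in particular consist of all symbols of $\mathcal T$ and $q$.

**Example 1.** Let $\Sigma=\{e\}$, and let $\mathcal T$ consist of
$$\top\sqsubseteq R\sqcup G,\quad e\sqsubseteq e^-,\quad R\sqcap\exists e.R\sqsubseteq A,\quad G\sqcap\exists e.G\sqsubseteq A,\quad \exists e.A\sqsubseteq A.$$
Then $A(a)$ is entailed exactly when the component of $a$ is not bipartite. With $s=e\cup e^-$, the query $\exists y\,\big(s^*(x,y)\wedge s(ss)^*(y,y)\big)$ is a rewriting of $A(x)$ of depth zero. So a disjunctive ontology can have a rewriting, and an atomic query can give rise to cycles and existential joins.

## 3 Rewriting MSO-Definable Queries

In this section $U$ is a class of pointed $\Sigma$-graphs with $n$ distinguished nodes. It is closed under homomorphisms and defined by a given MSO formula of quantifier rank $p$. We say that $U$ has *width $\ell$* if every member receives a homomorphism from a member of treewidth at most $\ell$.

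### 3.1 Rewriting with Fixed Bounds

Write $w\equiv w'$ if $C_w$ and $C_{w'}$, with start and end as constants, satisfy the same MSO sentences of rank at most $p$. We use the following standard consequence of the Ehrenfeucht–Fraïssé game for MSO (see [12]).

**Fact 1.** The relation $\equiv$ is decidable, has finitely many classes, and is a congruence for concatenation and $\langle\cdot\rangle$. Suppose a copy of $C_w$ is glued to a pointed graph by its start and end only. Replacing it with $C_{w'}$, where $w'\equiv w$, does not affect membership in $U$.

Closing the letters and $\varepsilon$ under the two operations computes the set $M$ of classes, with a representative $w_\tau$ for each $\tau\in M$. We write $[w]$ for the class of $w$.

A *link* over a set $Z$ is a triple $(z,w,z')$ with $z,z'\in Z$, where $z=z'$ if $w$ has no top-level step. For a finite set $F$ of links, the graph $G(Z,F)$ starts from the unlabelled nodes $Z$, called *hubs*. For each link it adds a fresh copy of $C_w$, with start glued to $z$ and end to $z'$. Deleting the hubs leaves a forest, so the treewidth is at most $|Z|+1$.

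For a set $S$ of triples $(z,\tau,z')$, let $G(Z,S)$ be the graph built from the links $(z,w_\tau,z')$. If $S=\{(z,[w],z')\mid(z,w,z')\in F\}$, then for every tuple $\vec a$ of hubs,
$$(G(Z,F),\vec a)\in U\iff(G(Z,S),\vec a)\in U.\tag{1}$$
Indeed, Fact 1 lets us replace each word by its representative, and repeated copies fold onto one copy.

**Definition 4.** An *$(N,d)$-witness* for $(\mathcal A,\vec a)$ consists of a non-empty set $Z$ of at most $N$ nodes of $\mathcal A$, containing $\vec a$, and a finite set $F$ of links over $Z$. Each link $(z,w,z')$ must have depth at most $d$ and satisfy $(z,z')\in w^{\mathcal A}$, and $(G(Z,F),\vec a)$ must belong to $U$.

Since $G(Z,F)$ maps to $\mathcal A$ by the identity on $Z$, only members of $U$ have witnesses.

We next define automata that compute classes. Let $\vec X=(X_\nu)_{\nu\in M}$ be set variables. The NFA $\beta_\tau(\vec X)$ has states $M$, initial state $[\varepsilon]$ and final state $\tau$. Its transitions are
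$$(\mu,\ e,\ \mu[e])\ \text{ for each letter }e,\qquad(\mu,\ X_\nu?,\ \mu\langle\nu\rangle)\ \text{ for each }\nu\in M.$$
Obtain $\alpha_{\tau,0}$ by deleting the transitions of the second kind. Obtain $\alpha_{\tau,d+1}$ by replacing each $X_\nu?$ with $\langle\alpha_{\nu,d}\rangle$. By induction, the language of $\alpha_{\tau,d}$ consists of the words of class $\tau$ and depth at most $d$.

In a given graph, let $X^d_\nu$ be the set of nodes at which some word of class $\nu$ and depth less than $d$ starts. Then $\beta_\tau(\vec X^d)$ and $\alpha_{\tau,d}$ define the same relation. For fixed $d$, the sets $\vec X^d$ are MSO-definable.

**Lemma 1.**

(a) For all $N,d$ one can construct a UCN2RPQ $R_{N,d}$ of depth at most $d$ that holds exactly in the pointed graphs with an $(N,d)$-witness.

(b) If $U$ is defined by a UCN2RPQ of depth at most $d$ with at most $N$ variables per disjunct, then every member of $U$ has an $(N,d)$-witness.

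(c) If $U$ has width $\ell$ and all its members of treewidth at most $\ell$ have $(N,d)$-witnesses, then $R_{N,d}$ defines $U$.

*Proof.* (a) Consider all $Z=\{1,\dots,m\}$ with $1\le m\le N$, all $\vec c\in Z^n$, and all $S$ with $(G(Z,S),\vec c)\in U$. For each such choice include the disjunct
$$\exists y_1\dots y_m\Big(\bigwedge_{i\le n}x_i=y_{c_i}\ \wedge\bigwedge_{(z,\tau,z')\in S}\alpha_{\tau,d}(y_z,y_{z'})\Big).$$
By (1), a witness gives a match of one of these disjuncts. Conversely, a match supplies a word for each triple of $S$, and the graph glued from these words is in $U$ by (1). Identifying hubs that have the same image in $\mathcal A$ yields a witness.

(b) Take a match. Let $Z$ be its image, and for each atom take one word that satisfies it as a link. The query holds in the glued graph, which is therefore in $U$.

(c) The query $R_{N,d}$ holds only in members of $U$, holds in those of treewidth at most $\ell$, and is preserved by homomorphisms. ∎

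### 3.2 Deciding Whether Bounds Exist

It remains to decide whether suitable $N$ and $d$ exist. *Cost MSO* extends MSO with atoms $|Y|\le N$, for a single number variable $N$. These atoms may occur only positively.

**Fact 2** (Colcombet and Löding [11]). Given a cost MSO sentence $\Phi(N)$ over finite labelled binary trees, it is decidable whether $\Phi$ is *bounded*, that is, whether some value of $N$ makes it true in all trees.

Fix $\ell$ and put $b=\ell+n+1$. A pointed graph of treewidth at most $\ell$ has a binary tree decomposition with non-empty bags of size at most $b$ and with $\vec a$ in the root bag. We use the usual *code* of such a decomposition as a tree over a finite alphabet [12]. Each label describes a bag and its overlap with the parent bag, and the root label also locates $\vec a$.

A graph node is represented by its topmost bag and its position there, so a set of graph nodes is a $b$-tuple of sets of tree nodes. Being a code is MSO-definable, and MSO formulas about the graph translate effectively into MSO formulas about the code.

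Links may join any two hubs, and MSO on the code cannot quantify over arbitrary sets of pairs. The next lemma shows that links between neighbouring hubs suffice.

**Lemma 2.** One can construct an MSO formula $\mathrm{Good}(Y,\vec X)$, monotone in $\vec X$, such that the following hold for every $d$ and every code of a pointed graph $(\mathcal A,\vec a)$.

(a) If $\mathrm{Good}(Y,\vec X^d)$ holds, then $(\mathcal A,\vec a)$ has a $(b|Y|,d)$-witness.

(b) If $(\mathcal A,\vec a)$ has an $(N,d)$-witness, then $\mathrm{Good}(Y,\vec X^d)$ holds for some $Y$ with $|Y|\le2N+1$.

*Proof.* Call a set $Y$ of tree nodes *closed* if it contains the root and is closed under least common ancestors. For $v\in Y$, let $v^\uparrow$ be its nearest proper ancestor in $Y$, or $v$ itself if $v$ is the root. Let $Z_Y$ be the union of the bags at $Y$. A pair of graph nodes is *local* if, for some $v\in Y$, both lie in the union of the bags at $v$ and $v^\uparrow$.

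Let $S(Y,\vec X)$ consist of the triples $(z,\tau,z')$ such that $(z,z')$ is local and satisfies $\beta_\tau(\vec X)$ in $\mathcal A$. The formula $\mathrm{Good}(Y,\vec X)$ says that $Y$ is closed and
$$\big(G(Z_Y,S(Y,\vec X)),\vec a\big)\in U.$$
It is monotone in $\vec X$, since adding links preserves membership in $U$.

To see that this is expressible, assign each triple to the first $v\in Y$ in preorder that makes its pair local. Each $v$ receives at most $4b^2|M|$ triples. The presence of each triple is MSO-definable, and each contributes one of finitely many fixed trees. Thus the glued graph is obtained from a bounded number of copies of the code by an MSO transduction with parameters $Y,\vec X$. The inverse image of an MSO property under such a transduction is effectively MSO-definable [12].

For (a), choose for each triple a word of that class and depth at most $d$ that connects the pair, and apply (1).

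For (b), let $(Z,F)$ be a witness. Choose a bag for each hub, add the root, and close under least common ancestors. This gives a closed $Y$ with $|Y|\le2N+1$ and $Z\subseteq Z_Y$.

For a link with items $e_1\dots e_m$, choose nodes $a_0,\dots,a_m$ from its first hub to its second with $(a_{i-1},a_i)\in e_i^{\mathcal A}$. Consecutive nodes are equal or adjacent. Cut the word at every position with $a_i\in Z_Y$. The pieces form a set $F'$ of links over $Z_Y$ of depth at most $d$. As $G(Z,F)$ maps to $G(Z_Y,F')$, the latter is in $U$. By (1) and monotonicity, it suffices to show that the ends of each piece form a local pair.

This is clear if the ends share a bag at a node of $Y$. Otherwise there is a component $J$ of the tree minus $Y$ such that each end occurs in a bag of $J$. For a piece with a single item, this holds because the ends share a bag. For a longer piece, its inner nodes avoid $Z_Y$ and form a walk, so all their bags lie in one component.

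Each end also occurs in a bag of $Y$, and hence in the bag of a node of $Y$ adjacent to $J$. One such node is the parent $v'$ of the top of $J$. There is at most one other, since two nodes of $Y$ with parents in $J$ would have their least common ancestor in $J$. If this other node $v$ exists, then $v^\uparrow=v'$. So the pair is local. ∎

To let $d$ vary as well, we express a bound on depth in cost MSO.

**Lemma 3.** One can construct a cost MSO formula $\mathrm{Shallow}(\vec X,N)$ such that on every code:

(a) $\mathrm{Shallow}(\vec X^d,d)$ holds for every $d$;

(b) $\mathrm{Shallow}(\vec X,N)$ implies $X_\nu\subseteq X_\nu^{\,b|M|N+1}$ for all $\nu$.

*Proof.* A *claim* $(a,\nu)$ asserts that a word of class $\nu$ starts at the node $a$. We use three kinds of inferences.

1. Conclude $(a,[\varepsilon])$ without premises.
2. Conclude $(a,[e]\nu)$ from $(a',\nu)$, if $e$ is a letter and $(a,a')\in e^{\mathcal A}$.
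3. Conclude $(a,\langle\mu\rangle\nu)$ from $(a,\nu)$ and the *side premise* $(a,\mu)$.

A set of inferences defines a digraph with arcs from conclusions to premises. Arcs to side premises are *marked*. The set is a *certificate* if every premise is also a conclusion and the digraph is acyclic. A *chain* is a set of concluded claims, any two of which are joined by a directed path containing a marked arc.

The formula $\mathrm{Shallow}(\vec X,N)$ says that some certificate has two properties. First, it concludes $(a,\nu)$ whenever $a\in X_\nu$. Second, whenever $H\times\{\nu\}$ is a chain, each of the $b$ sets of tree nodes representing $H$ has size at most $N$. The nodes of an inference lie in one bag, so a certificate can be represented by a fixed number of sets of tree nodes. Reachability and acyclicity are MSO-definable, and the size atoms occur positively.

For (b), the tails of the marked arcs on a path form a chain. So a path has at most $b|M|N$ marked arcs. By induction over the acyclic digraph, each concluded claim is realised by a word whose depth is at most the largest number of marked arcs on a path from that claim.

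For (a), choose for each claim $(a,\nu)$ with $a\in X^d_\nu$ a realising word with lexicographically least pair (depth, number of items). Splitting off its first item, if it has one, gives an inference. The least pair decreases strictly along every arc, and its depth decreases strictly along marked arcs. These inferences therefore form a certificate whose chains have at most $d$ elements. ∎

**Theorem 1.** Given an MSO formula defining a homomorphism-closed class $U$ and a number $\ell$ such that $U$ has width $\ell$, one can decide whether a UCN2RPQ defines $U$. If so, one can compute such a query of least depth.

*Proof.* Let $\mathrm{In}$ say that the tree is a code of a member of $U$, and put
$$\Phi_d(N):=\ \mathrm{In}\to\exists Y\,\big(|Y|\le N\wedge\mathrm{Good}(Y,\vec X^d)\big),$$
$$\Psi(N):=\ \mathrm{In}\to\exists Y\,\exists\vec X\,\big(|Y|\le N\wedge\mathrm{Good}(Y,\vec X)\wedge\mathrm{Shallow}(\vec X,N)\big).$$
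By Lemmas 1 and 2, $\Phi_d$ is bounded exactly when $U$ has a definition of depth at most $d$.

If $\Phi_d(N)$ holds in all trees, so does $\Psi(\max(N,d))$, by Lemma 3(a). If $\Psi(N)$ holds in all trees, so does $\Phi_{b|M|N+1}(N)$, by Lemma 3(b) and monotonicity. Hence $\Psi$ is bounded exactly when some UCN2RPQ defines $U$. Fact 2 decides this.

In the positive case, test $\Phi_0,\Phi_1,\dots$ until the first bounded $\Phi_d$ is found. Then search for an $N$ such that $\Phi_d(N)$ holds in all trees. For fixed $N$ this is an ordinary MSO validity question on finite trees, and so is decidable. By Lemmas 2(a) and 1(c), $R_{bN,d}$ defines $U$. ∎

Nothing in this section needs steps with several roles. Theorem 1 thus also holds if the output may use only single roles as steps.

## 4 Rewriting under Horn Ontologies

### 4.1 Projecting Out the Anonymous Part

Let $\mathcal T$ be Horn. We first remove $\bot$. Take a fresh concept name $A_\bot$, replace each $\rho\sqsubseteq\bot$ by $\exists\rho.\top\sqsubseteq A_\bot$, and replace every other $\bot$ by $A_\bot$. Then add the disjunct $\exists y\,A_\bot?(y,y)$ to $q$. This preserves $U(\mathcal T,q)$, so we assume that $\mathcal T$ has no $\bot$.

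We recall the canonical model. Let $E$ be the set of axioms of the form $A\sqsubseteq\exists r.B$. For a set $\theta$ of concept names, $\mathcal I_\theta$ is the least labelled subtree of $E^*$ with the following properties:

- The root $\varepsilon$ has the labels $\theta$.
- If a node $\pi$ satisfies $A$ and $e=(A\sqsubseteq\exists r.B)\in E$, then $\pi e$ is a node satisfying $B$, and the step from $\pi$ to $\pi e$ is $\mathrm{cl}(\{r\})$.
- The labels are closed under the other concept inclusions.

This tree is a model of $\mathcal T$, and it maps into any model at any element satisfying $\theta$. Moreover, $\theta\subseteq\theta'$ implies $\mathcal I_\theta\subseteq\mathcal I_{\theta'}$.

For a graph $\mathcal A$, let $\theta_{\mathcal A}$ be the least labelling of its nodes that contains its concept facts and is closed under two rules:

- **Node rule.** Add to $\theta_{\mathcal A}(a)$ the root labels of $\mathcal I_{\theta_{\mathcal A}(a)}$.
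- **Edge rule.** Add $B$ to $\theta_{\mathcal A}(a)$ if $\exists\rho.A\sqsubseteq B$ is in $\mathcal T$ and some $a'$ has $\rho\subseteq\mathrm{cl}(\mathrm{st}_{\mathcal A}(a,a'))$, with $A=\top$ or $A\in\theta_{\mathcal A}(a')$.

Form $\mathcal A^+$ by closing all steps under $\mathrm{cl}$ and attaching $\mathcal I_{\theta_{\mathcal A}(a)}$ at each node $a$. We write its elements as pairs $(a,\pi)$, identifying $a$ with $(a,\varepsilon)$. It is a model of $\mathcal T$, and every homomorphism from $\mathcal A$ to a model extends to it. Its answers on tuples from $\mathcal A$ are therefore exactly the certain answers.

**Definition 5.** A *reason* for a concept name $B$ is a nested word $u$ over $\Sigma$ without top-level steps such that $\mathcal T$ entails $B$ at the start of $C_u$. It *holds at* $a$ if $(a,a)\in u^{\mathcal A}$.

Every $B\in\theta_{\mathcal A}(a)$ has a reason that holds at $a$, by induction on the rules. For an explicit fact, use $B?$. For the node rule, concatenate reasons for the labels already derived. For the edge rule, use $\langle\mathrm{st}_{\mathcal A}(a,a')\,u\rangle$, where $u$ is a reason for $A$ at $a'$, or $\varepsilon$ if $A=\top$.

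Call $\delta$ a *reason bound* for $\mathcal T$ if, in all $\Sigma$-graphs, these reasons can be chosen of depth at most $\delta$. The induction shows that $1$ is a reason bound for every $\textit{DL-Lite}_{PG}$ TBox, also after the removal of $\bot$.

**Lemma 4.** Suppose that $((a,\pi),(c,\pi'))\in w^{\mathcal A^+}$. There is a nested word $w^\flat$ over $\Sigma$ with $(a,c)\in(w^\flat)^{\mathcal A}$ such that, for every $\Sigma$-graph $\mathcal G$,
$$(a',c')\in(w^\flat)^{\mathcal G}\quad\text{implies}\quad((a',\pi),(c',\pi'))\in w^{\mathcal G^+}.$$
If $\delta$ is a reason bound, the depth of $w^\flat$ can be taken to exceed that of $w$ by at most $\delta$.

*Proof.* For each node $a$, let $u_a$ be a concatenation of reasons that hold at $a$, one for each name in $\theta_{\mathcal A}(a)$. If $u_a$ holds at $a'$ in $\mathcal G$, then $\theta_{\mathcal A}(a)\subseteq\theta_{\mathcal G}(a')$. The tree attached at $a'$ then contains the tree attached at $a$.

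Define $w^\flat$ by induction, following a homomorphism from $C_w$ to $\mathcal A^+$.

- If $w$ is empty, a concept test, or a step inside one attached tree, then $a=c$. Put $w^\flat=u_a$.
- If $w$ is a step between nodes of $\mathcal A$, put $w^\flat=u_a\,\mathrm{st}_{\mathcal A}(a,c)\,u_c$.
- Put $(w_1w_2)^\flat=w_1^\flat w_2^\flat$ and $\langle w_1\rangle^\flat=\langle w_1^\flat\rangle$.

The implication follows in the first two cases from the inclusion of trees and the monotonicity of $\mathrm{cl}$, and in the last from the induction hypothesis. All additional brackets lie inside the words $u_a$, which gives the depth bound. ∎

**Proposition 1.** Let $\mathcal T$ be Horn without $\bot$, and let $q$ have depth $k$ and at most $N$ variables per disjunct. Then $U(\mathcal T,q)$ is effectively MSO-definable and has width $N+1$. If $\delta$ is a reason bound, every member has an $(N,k+\delta)$-witness.

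*Proof.* The labelling $\theta_{\mathcal A}$ is a monadic least fixed point, so it is MSO-definable in $\mathcal A$, as are the closed steps. Each of the finitely many trees $\mathcal I_\theta$ is MSO-definable in the full tree $E^*$. Its MSO theory is therefore decidable by Rabin's theorem [19].

We now use the composition theorem for MSO [20] in the following form. Suppose a structure is obtained by attaching, at each node of a graph, one of finitely many fixed rooted structures with decidable MSO theories. Then every MSO formula about the result, with free variables ranging over the graph, translates effectively into an MSO formula about the graph labelled by the choices of attached structures. Since $q$ is expressible in MSO, this defines $U(\mathcal T,q)$.

Now take a match $y\mapsto(a_y,\pi_y)$ of a disjunct in $\mathcal A^+$, with $\pi_y=\varepsilon$ for variables that occur in no atom. Let $Z$ consist of the nodes $a_y$. For each atom $\alpha(y,y')$, choose a word $w$ in its language that connects the two images, and put $(a_y,w^\flat,a_{y'})$ into $F$. By Lemma 4, the same assignment is a match in $G(Z,F)^+$. So $(Z,F)$ is a witness, its glued graph has treewidth at most $N+1$, and Lemma 4 bounds its depth. ∎

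### 4.2 From Concept Names to All Queries

**Theorem 2.** Let $\mathcal T$ be a Horn TBox without $\bot$ such that $B(x)$ has a rewriting for every concept name $B$ of $\mathcal T$. One can compute a number $\delta$ such that every UCN2RPQ $q$ of depth $k$ has a computable rewriting of depth at most $k+\delta$. If $q$ is a join-on-free CN2RPQ, this rewriting can be chosen to be a join-on-free CN2RPQ. For $\textit{DL-Lite}_{PG}$, the hypothesis on concept names always holds and $\delta=1$ suffices.

*Proof.* We first show that $\mathcal T$ has a reason bound. By Proposition 1 and Theorem 1, we can compute rewritings of the queries $B(x)$. Let them have depth at most $d$ and at most $N$ variables per disjunct. Let $c$ be the number of concept names in $\mathcal T$ and $\Sigma$. We claim that $\delta=d+Nc$ is a reason bound. Names outside $\mathcal T$ are entailed only when they are explicit, so it suffices to consider names of $\mathcal T$.

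Let $B\in\theta_{\mathcal A}(a)$. Take an $(N,d)$-witness $(Z,F)$ for $B(x)$ at $a$, and a homomorphism $h:G(Z,F)\to\mathcal A$ that fixes the hubs. Enlarge each step in each link to the full step of $\mathcal A$ between the images of its ends. The result is still a witness. Now every edge of a link carries the entire step of $G(Z,F)$ between its ends, even if gluing has merged it with other edges.

For $z\in Z$, let $\theta_i(z)$ be the set of names with a reason of depth at most $d+i$ that holds at $z$ in $\mathcal A$. These sets increase with $i$, so $\theta_i=\theta_{i+1}$ on $Z$ for some $i\le Nc$. Let $u_z$ concatenate such reasons for all names in $\theta_i(z)$. Concatenation does not increase depth, so $\theta_i(z)$ is closed under the node rule.

For a link $(z,w,z')$, let $C$ be the tree of $u_zwu_{z'}$. The names entailed at its start include $\theta_i(z)$. Each of them has the reason $\langle u_zwu_{z'}\rangle$, which holds at $z$ and has depth at most $d+i+1$. They are therefore exactly $\theta_i(z)$. By reversal, the names entailed at the end of $C$ are exactly $\theta_i(z')$.

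Label each hub $z$ by $\theta_i(z)$, and each other node of $G(Z,F)$ by the names entailed in the tree $C$ of its link. This labelling contains the explicit facts and is closed under the node rule. It is closed under the edge rule because each edge occurs, with the same step and labels, in some $C$. Hence it contains $\theta_{G(Z,F)}$. In particular $B\in\theta_i(a)$, which proves the claim.

Now let $\delta$ be any reason bound; for $\textit{DL-Lite}_{PG}$ we already know that $1$ is one. Proposition 1 and Lemma 1(a) give a rewriting of depth at most $k+\delta$.

If $q$ is join-on-free, its atoms share only answer variables, so its certain answers can be determined atom by atom. We may treat the two arguments of an atom as distinct variables and identify them afterwards if necessary. Compute $M$ for the query consisting of one atom. Call $\tau$ accepting if this query is certain in $C_{w_\tau}$, with the start and end assigned to those arguments that are answer variables. Replace the N2RPE of the atom by the union of the $\alpha_{\tau,k+\delta}$ over all accepting $\tau$. This is sound by Fact 1 and closure under homomorphisms. It is complete by Lemma 4, applied with $\mathcal G=C_{w^\flat}$. ∎

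On graphs consistent with a Horn TBox, deleting its axioms with $\bot$ does not change the certain answers. The canonical model of the remaining axioms maps into a model of the whole TBox, and so satisfies the deleted axioms as well. Theorem 2 therefore contains the rewritability result of [17].

For $\textit{DL-Lite}_{PG}$, the additional level of nesting cannot be avoided at any depth. That nesting can be necessary at all was shown in [16].

**Theorem 3.** Let $\mathcal T=\{\exists r_0.\top\sqsubseteq A\}$. For every $k\ge0$ there is a single-atom query of depth $k$ whose least rewriting depth, over the signature of $\mathcal T$ and the query, is $k+1$.

*Proof.* Put
$$\gamma_1=(r_1\,A?)^*E_1?,\qquad \gamma_i=(r_i\langle\gamma_{i-1}\rangle)^*E_i?\quad(i>1).$$
The query is $\gamma_{k+1}(x,y)$, with both variables free. Theorem 2 gives the upper bound. Suppose there is a rewriting of depth at most $k$. By Lemma 1(b), all certain answers have $(N,k)$-witnesses for some $N$.

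Let $m=3(N+1)$, and define $v_0=r_0$ and $v_i=(r_i\langle v_{i-1}\rangle)^mE_i?$. The start and end of $H=C_{v_{k+1}}$ form a certain answer. Let $G\to H$ be the glued graph of a witness for it.

There are no $A$-facts in $G$, so $A$ is entailed exactly at nodes with an $r_0$-successor. Hence $C_v\to G\to H$, preserving the start, for some word $v$ of $\gamma_{k+1}$ with $A?$ replaced by $\langle r_0\rangle$. In $H$, a node has at most one $r_i$-successor, and $E_i$ occurs only at the ends of the maximal $r_i$-paths. This forces $v=v_{k+1}$, and forces the composite map to be the identity. So $H$ embeds injectively in $G$.

Let $\mathcal P_{-1}$ contain only the empty graph. Let $\mathcal P_d$ contain the forests in which deleting a possibly empty path from each component leaves a forest in $\mathcal P_{d-1}$. These classes are closed under subgraphs. If $w$ has depth at most $d$, then $C_w\in\mathcal P_d$, as one sees by deleting the path from start to end.

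An *$i$-stretch* consists of three consecutive targets of $r_i$-edges in $C_{v_i}$, together with the copies of $C_{v_{i-1}}$ attached to them. We claim that it is not in $\mathcal P_{i-1}$. Deleting the three targets leaves three pendant subtrees, none of which is in $\mathcal P_{i-2}$. For $i=1$ this is because they are non-empty, and for $i>1$ because they contain $(i-1)$-stretches. A path meets at most two of the three subtrees, which proves the claim.

The tree $H$ contains $N+1$ disjoint $(k+1)$-stretches, so one of them avoids all hubs of $G$. Being connected, it lies inside a single link. It is then in $\mathcal P_k$, a contradiction. ∎

## 5 Rewriting under Disjunctive Ontologies

We now allow an arbitrary TBox and an anchored query. There is no canonical model, and $U(\mathcal T,q)$ need not have any width. We show that a rewriting can exist only if it has width $n+2$.

A finite structure $\mathcal B$ has *treewidth-$c$ duality* if every finite $\mathcal E\not\to\mathcal B$ receives a homomorphism from some $\mathcal W\not\to\mathcal B$ of treewidth at most $c$. We use two results on finite structures with at most binary relations.

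**Fact 3** ([14, 4, 3]). It is decidable whether $\mathcal B$ has treewidth-$c$ duality for some $c$. If it does, then it has treewidth-$2$ duality.

**Fact 4** (sparse incomparability [14]). For every $\mathcal E$ and every finite set of target structures, there is a finite $\mathcal E'\to\mathcal E$ that maps to exactly the same targets as $\mathcal E$, has no loops, and has at most one binary fact on any two elements.

**Proposition 2.** For any TBox $\mathcal T$ and anchored UCN2RPQ $q$, the class $U=U(\mathcal T,q)$ is effectively MSO-definable. Moreover, an algorithm correctly reports either that $q$ has no rewriting or that $U$ has width $n+2$.

*Proof.* **Typings.** By reversing automata, assume that each atom is a test atom or has the form $\alpha(y,x_j)$. Give all automata, including nested ones, disjoint state sets and single initial states $\iota(\alpha)$. Introduce a concept name $A_s$ for each state $s$, with the axioms
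$$\exists\rho.A_{s'}\sqsubseteq A_s,\qquad B\sqcap A_{s'}\sqsubseteq A_s,\qquad A_{\iota(\beta)}\sqcap A_{s'}\sqsubseteq A_s$$
for transitions from $s$ to $s'$ labelled $\rho$, $B?$ and $\langle\beta\rangle$, respectively. Add $\top\sqsubseteq A_f$ for the final states $f$ of nested automata and of test atoms. For the final states $f$ of any other atom $\alpha(y,x_j)$, impose the *requirement* that $A_f$ hold at $a_j$.

For a variable $y$ of a disjunct, let $Q_y$ be the conjunction of the names $A_{\iota(\alpha)}$ over the atoms of that disjunct with first argument $y$. In the least interpretation of the new names, $Q_y$ holds exactly at the values of $y$ that satisfy these atoms. Any other interpretation satisfying the axioms and requirements is larger. Once $\vec a$ is fixed, the variables are constrained independently. A disjunct therefore fails exactly when one of its variables has no suitable value.

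A *choice* $g$ selects one variable from each disjunct. Let $\mathcal T_g$ extend $\mathcal T$ by the axioms above, and by $Q_y\sqsubseteq\bot$ for each selected existential variable $y$. For a selected answer variable $x_i$, add instead the requirement that $Q_{x_i}$ fail at $a_i$. Then $\vec a$ is not a certain answer exactly when, for some $g$, the graph maps to a model of $\mathcal T_g$ that meets the requirements.

A *type* is a set of concept names of $\mathcal T_g$ and $\Sigma$ that is the exact label of an element in some model of $\mathcal T_g$. A pair of types *admits* a step $\rho$ if two nodes with these labels, joined by $\mathrm{cl}(\rho)$, satisfy all axioms of the forms $\exists\rho'.A\sqsubseteq B$ and $\rho'\sqsubseteq\bot$. Admission is preserved by shrinking the step, and by inverting the step while swapping the types.

The types can be computed by elimination. Start with all label sets that satisfy the Boolean axioms. Repeatedly discard a set if some axiom $A\sqsubseteq\exists r.B$ applies to it and no remaining set satisfying $B$ forms with it a pair that admits $\{r\}$.

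A *$g$-typing* of $(\mathcal A,\vec a)$ assigns to each node a type containing its labels. It must meet the requirements, and the types of $a$ and $a'$ must admit $\mathrm{st}_{\mathcal A}(a,a')$ whenever this set is non-empty, including for $a=a'$. A model that meets the requirements induces a typing. Conversely, given a typing, close the steps under $\mathrm{cl}$ and attach at each node a tree-shaped model of $\mathcal T_g$ whose root has the assigned type. This yields a model.

So $(\mathcal A,\vec a)\notin U$ exactly when it has a $g$-typing for some $g$. This is an MSO condition.

**Templates.** Let $\mathcal K$ be a pointed graph all of whose nodes are distinguished; if $n=0$, let $\mathcal K$ be empty. There are finitely many such $\mathcal K$ up to isomorphism. Extend $\Sigma$ to $\Sigma_{\mathcal K}$ by a concept name $P_{r,a}$ for every role $r$ over $\Sigma$ and node $a$ of $\mathcal K$.

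For a possibly empty $\Sigma_{\mathcal K}$-graph $\mathcal D$, let $\mathcal K+\mathcal D$ be the disjoint union in which each fact $P_{r,a}(u)$ is replaced by $r(u,a)$. Every pointed graph has this form. Let $\widehat{\mathcal D}$ have the unary facts of $\mathcal D$ and one binary relation for each step over $\Sigma$, interpreted as in $\mathcal D$.

For each choice $g$ and each $g$-typing of $\mathcal K$, define a *template* $\mathcal B$ over the signature of $\widehat{\mathcal D}$.

- Its elements are pairs $(\theta,\lambda)$ of a type and a set of unary symbols of $\Sigma_{\mathcal K}$. We include a pair if the typing of $\mathcal K$ extends by giving type $\theta$ to one further node with labels $\lambda$.
- The unary facts of $(\theta,\lambda)$ are those in $\lambda$.
- A step holds between two elements if their types admit it.

Then $\widehat{\mathcal D}\to\mathcal B$ exactly when the typing extends to $\mathcal K+\mathcal D$. Thus $\mathcal K+\mathcal D\in U$ exactly when $\widehat{\mathcal D}$ maps to no template for $\mathcal K$. Repeatedly discarding a template that maps to another, we may assume that the templates for $\mathcal K$ are pairwise incomparable.

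For a structure $\mathcal E$ over the template signature, let $\mathcal E^\circ$ be the $\Sigma_{\mathcal K}$-graph that replaces each fact $\rho(u,v)$ by the facts $r(u,v)$ for $r\in\rho$. Note that $\mathcal E\subseteq\widehat{\mathcal E^\circ}$.

**A rewriting implies duality.** Suppose that $q$ has a rewriting with at most $N$ variables per disjunct. Let $\mathcal B$ be a template for $\mathcal K$, and let $\mathcal E\not\to\mathcal B$. By incomparability, the disjoint union $\mathcal E\uplus\mathcal B$ maps to no template for $\mathcal K$. Fact 4 gives a sparse $\mathcal E'\to\mathcal E\uplus\mathcal B$ with the same property. Hence $\mathcal K+\mathcal E'^{\circ}\in U$.

By Lemma 1(b), there is a homomorphism $h$ to $\mathcal K+\mathcal E'^{\circ}$ from some $G\in U$ of treewidth at most $N+1$. Define a structure $\mathcal W$ on the nodes that $h$ sends outside $\mathcal K$. Each node receives the unary facts of its image in $\mathcal E'$. Each pair adjacent in $G$ receives the unique binary fact of $\mathcal E'$ on its images. Then $\mathcal W\to\mathcal E'$, and $\mathcal W$ has treewidth at most $N+1$.

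Moreover $G\to\mathcal K+\mathcal W^\circ$, using the identity on $\mathcal W$ and $h$ elsewhere. So $\mathcal K+\mathcal W^\circ\in U$, and $\widehat{\mathcal W^\circ}\not\to\mathcal B$. The structure $\mathcal W$ has no loops and at most one binary fact per pair. Hence $\widehat{\mathcal W^\circ}$ adds to it only substeps and their inverses, under which $\mathcal B$ is closed. It follows that $\mathcal W\not\to\mathcal B$.

Every component of $\mathcal W$ maps to $\mathcal E$ or to $\mathcal B$. Some component fails to map to $\mathcal B$, and that component maps to $\mathcal E$. Thus $\mathcal B$ has treewidth-$(N+1)$ duality.

**Duality implies width.** Use Fact 3 to test all templates, for all $\mathcal K$. If one has no duality of bounded treewidth, report that there is no rewriting. Otherwise they all have treewidth-$2$ duality.

Let $\mathcal K+\mathcal D\in U$. For each template $\mathcal B$ for $\mathcal K$, choose a structure of treewidth at most $2$ that maps to $\widehat{\mathcal D}$ but not to $\mathcal B$. Let $\mathcal W$ be their disjoint union. Then $\mathcal K+\mathcal W^\circ$ belongs to $U$, maps to $\mathcal K+\mathcal D$, and has treewidth at most $n+2$. ∎

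## 6 The Rewriting Algorithm

**Algorithm 1.** The input is a signature $\Sigma$, a TBox $\mathcal T$ and a UCN2RPQ $q$, with $\mathcal T$ Horn or $q$ anchored.

1. If $\mathcal T$ is Horn, remove $\bot$ and apply Proposition 1. Otherwise apply Proposition 2, and return "no rewriting" if it reports this. We now have an MSO definition of $U(\mathcal T,q)$ and a width $\ell$ for it.
2. If $\Psi$ is unbounded, return "no rewriting".
3. Find the least $d$ for which $\Phi_d$ is bounded.
4. Find an $N\ge1$ for which $\Phi_d(N)$ holds in all trees, and return $R_{bN,d}$.

**Theorem 4.** Let $\Sigma$ be a signature, $\mathcal T$ a TBox as in Definition 1, and $q$ a UCN2RPQ. Assume that $\mathcal T$ is Horn or $q$ is anchored. Then Algorithm 1 terminates, and it returns a query exactly when $q$ has a UCN2RPQ rewriting under $\mathcal T$ over $\Sigma$. In that case:

1. for every $\Sigma$-graph $\mathcal A$, the answers to the returned query in $\mathcal A$ are exactly the certain answers to $q$ over $(\mathcal T,\mathcal A)$;
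2. no UCN2RPQ of smaller nesting depth has this property.

*Proof.* The class $U(\mathcal T,q)$ is closed under homomorphisms. By Propositions 1 and 2, step 1 either rejects correctly or establishes the remaining hypotheses of Theorem 1. Steps 2 to 4 are the procedure in the proof of that theorem. ∎

The algorithm returns a query of depth zero exactly when there is a rewriting into a union of C2RPQs. By the remark after Theorem 1, this question is also decidable if every step of the rewriting must be a single role, as in [9].

## 7 Conclusion

The existence of a UCN2RPQ rewriting is decidable, and its least nesting depth is computable, for all UCN2RPQs under Horn-$\mathcal{ALCHI}$ and for anchored queries under $\mathcal{ALCHI}$. In both cases a rewriting of that depth can be constructed.

The procedure passes through MSO and cost automata. We have neither an elementary complexity bound nor an implementation, so it does not replace the prototype of [17] on the inputs that the prototype handles. Determining the exact complexity is a natural next step.

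We also leave open the combination of disjunctive ontologies with non-anchored queries. Theorem 1 would settle it given an MSO definition of the certain answers and a computable bound on the width of the rewritable queries.
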